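\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{case}{Special case}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\ARCR}{{\sf ARCR}}
\allowdisplaybreaks

\begin{document}
\title{Covariate Ranking for Minimax Balance of\\ Unknown Influential Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the covariates that drive the outcome are unknown, a trial has to learn them and balance them with the same $n$ patients. Guo, Liu and Xia bounded the mean squared imbalance of the $s_\phi$ influential features by $O(n^{1/(\gamma-1)}s_\phi^{(2\gamma-3)/(\gamma-1)})$, where $\gamma$ is a moment order, assuming a signal strong enough for exact selection. We propose a biased coin design that ranks the features and ends with imbalance $O(\sqrt k)$ on the $k$-th one, simultaneously for all $k$ up to nearly $n$. Under exact selection this gives the bound $O(s_\phi^2)$, which does not grow with $n$. For independent Gaussian covariates we also prove a lower bound over all response-adaptive designs, at every signal strength, and our design attains it up to logarithmic factors. With $s$ influential covariates among $p\le n^{1-\epsilon}$ and standardized signal $\zeta$, the minimax imbalance has exact order $s^2+sp\,\bar\Phi(\zeta/\sqrt2)$, where $\bar\Phi$ is the normal tail. For $p$ polynomial in $n$ we find the sharp signal threshold for attaining the order $s^2$. It can lie on either side of the threshold for consistent selection.
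\end{abstract}

\section{Introduction}

A randomized trial is easier to interpret, and its simplest estimator is more precise, when the arms agree on the baseline variables that predict the outcome. Covariate-adaptive randomization (CAR) pursues this agreement as patients arrive, usually by tossing a biased coin \citep{efron} that favors the arm with the smaller imbalance \citep{pocock,huhu}. \citet{ma} unified many such procedures by measuring imbalance through a vector of covariate features. For a fixed number of features, the imbalance is bounded in probability under suitable conditions \citep{ma,fang}.

Balance deteriorates as features are added. For the procedure of \citet{ma} with $q=o(n)$ features and $\gamma$ moments, \citet{tao} show that the mean squared imbalance lies between the orders $q^2$ and $n^{1/(\gamma-1)}q^{(2\gamma-3)/(\gamma-1)}$. They also show that its order is that of complete randomization once $q$ is comparable to $n$. A trial with many candidate covariates must therefore direct its effort toward those that matter, and these are often unknown at the start.

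Several designs use early outcomes for this purpose. \citet{zhanghu} select discrete covariates by the group Lasso, \citet{kapelner} learn covariate weights for sequential matching, and \citet{husar} target prognostic covariates under a budget. \citet{zhangma} balance a learned scalar score, which gives efficient estimation but does not control individual covariates. Our starting point is the {\sf ARCS} procedure of \citet{guo}, which alternates Lasso selection with CAR on the selected covariates. Their Theorem 1 states that the imbalance vector of the $s_\phi$ features of the $s$ influential covariates satisfies
\begin{equation}\label{eq:old}
\E\|\Lambda_{n,J^*}\|_2^2=O\big(n^{\frac1{\gamma-1}}s_\phi^{\frac{2\gamma-3}{\gamma-1}}\big).
\end{equation}
The proof rests on exact selection, for which every nonzero coefficient is assumed to be at least of order $\sigma\sqrt{s\log(np)/n}$, where $\sigma$ is the noise level. To our knowledge, it has not been determined how well unknown influential covariates can be balanced, in particular when they are too weak to be selected.

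In this article we answer that question with a procedure called \ARCR\ (Adaptive Randomization with Covariate Ranking). It orders the features using pilot data and gives the $k$-th feature an allowance of order $\sqrt k$. A biased coin then acts on an imbalance measure that concentrates on fewer and fewer features as enrollment nears its end. Graded balance appears in the tiered rerandomization of \citet{morgan}. \citet{beck} obtained errors of roughly $\sqrt k\log k$ for the $k$-th linear form when all vectors are known in advance. Our measure is a version of the hyperbolic cosine potential of \citet{spencer}. Sequential bounds of order $\sqrt q$, common to all $q$ coordinates, were proved by \citet{bansal} for independent random signs; see \citet{fiedler} and \citet{wengiel} for other product distributions. We need a different bound for each coordinate, and we allow dependent features.

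Our theoretical results are as follows. Theorem~\ref{thm:balance} shows that the allowances are met simultaneously, whatever ranking rule is used. Under exact selection it replaces \eqref{eq:old} by $O(s_\phi^2)$. Theorem~\ref{thm:minimax} treats independent Gaussian covariates at every signal strength. It gives a lower bound for all designs, including {\sf ARCS}, which \ARCR\ attains without knowing the sparsity or the signal strength. The match is always within a logarithmic factor, and it is within a constant over a wide range. Corollary~\ref{cor:phase} locates the signal strength above which ignorance of the influential set costs only a constant factor. These gains come from a new design, which uses the planned sample size and guarantees balance at the end of enrollment.

Section~\ref{sec:framework} describes the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

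\subsection{Notations}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual vector norms, $J(\beta)$ for the support of $\beta$, and $x_+=\max(x,0)$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the parameters $\rho$ and $\kappa$ introduced below. The relation $x_n\asymp y_n$ means that the ratio stays bounded away from zero and infinity.

\section{Framework}\label{sec:framework}

Patient $i\le n$ has covariates $X_i=(x_{i1},\dots,x_{ip})^\top$, assignment $T_i\in\{0,1\}$ and outcome
\begin{equation}\label{eq:model}
Y_i=\mu(T_i)+X_i^\top\beta^*+\varepsilon_i .
\end{equation}
The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $X_i$ with mean zero and variance $\sigma^2$. Put $J^*=J(\beta^*)$, $s=|J^*|\ge1$, $\tau=\mu(1)-\mu(0)$ and $\chi_i=2T_i-1$. A \emph{design} is any rule under which $T_i$ is a function of $X_1,\dots,X_i$, $Y_1,\dots,Y_{i-1}$ and an independent random seed.

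Let $\phi=(\phi_1,\dots,\phi_q)^\top$ be a feature map with $q\ge2$, and set $\ell=\log(nq)$. The imbalance of feature $j$ after $i$ patients is
\[
\Lambda_{i,j}=\sum_{l=1}^i\chi_l\phi_j(X_l).
\]
Let $I^*$ index the features that depend only on covariates in $J^*$, and let $s_\phi=|I^*|$. The vector to be controlled is $\Lambda_{n,J^*}=(\Lambda_{n,j})_{j\in I^*}$.

The inputs of \ARCR\ are the size $m\in\{1,\dots,n\}$ of the balancing stage, a coin probability $\rho\in(1/2,1)$, and a constant $\kappa\in(0,1)$ whose role is given in Definition~\ref{def:regular}. Put
\[
\nu=(2\rho-1)\kappa,\qquad B=B_0/\nu,\qquad A_k=B\min\{\sqrt k,\ \sqrt m\log q\},
\]
where $B_0$ is an absolute constant fixed in the Appendix. We call $A_k$ the allowance of rank $k$.

\begin{itemize}
\item[(1)] Assign the first $N_0=n-m$ patients, the \emph{pilot}, by independent fair coins, and observe their outcomes.

\item[(2)] From the pilot data, form a nonempty ordered list $(j_1,\dots,j_Q)$ of distinct features. The rank of feature $j_k$ is $R_{j_k}=k$.

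\item[(3)] Let $\widehat K$ be the largest $k\in\{0,\dots,Q\}$ with $\sum_{l\le k}\Lambda_{N_0,j_l}^2\le(\nu m/4)^2$. For $N_0\le i\le n$ define the targets
\[
z_{i,k}=\Lambda_{N_0,j_k}-(i-N_0)v_k,\qquad v_k=\frac{\Lambda_{N_0,j_k}}m\,\1\{k\le\widehat K\}.
\]

\item[(4)] For $i=N_0+1,\dots,n$, put $h=2\sqrt{n-i+1}$ and evaluate
\[
\mathrm{Imb}_i=\sum_{k=1}^Q e^{-A_k/h}\cosh\Big(\frac{\Lambda_{i,j_k}-z_{i,k}}h\Big)
\]
under both values of $T_i$. Choose the value with the smaller result with probability $\rho$. Break ties by a fair coin.
\end{itemize}

\begin{rem}
Step (3) schedules the removal of the pilot imbalance of the first $\widehat K$ features, whose final targets are zero. In step (4), with $t$ patients left, the weights $e^{-A_k/h}$ are concentrated on ranks $k$ of order at most $t$. A feature further down the list matters only when it approaches its allowance. Thus the early assignments of the balancing stage serve many features, and the last ones serve only the top of the list. Each assignment takes $O(Q)$ operations.
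\end{rem}

The following choices correspond to the two feature maps studied by \citet{guo}.

\begin{case}[Means]\label{case:mean}
Take $\phi(X)$ proportional to $(1,X^\top)^\top$. If the eigenvalues of $\mathrm{Cov}(X_{J^*})$ are bounded below, the Mahalanobis imbalance of {\sf ARCS-M} is at most a constant times $\|\Lambda_{n,J^*}\|_2^2$.
\end{case}

\begin{case}[Means and second moments]\label{case:cov}
Add the products $x_jx_{j'}$ with $j\le j'$. The imbalance of {\sf ARCS-COV}, which counts cross products twice, is again at most a constant times $\|\Lambda_{n,J^*}\|_2^2$.
\end{case}

\section{Theoretical results}\label{sec:theory}

\subsection{Properties of \ARCR}

\begin{defin}\label{def:regular}
A list $(j_1,\dots,j_Q)$ is \emph{$\kappa$-regular} if
\[
\E\Big|\sum_{k=1}^Q u_k\phi_{j_k}(X)\Big|\ge\kappa\|u\|_2\qquad\text{for all }u\in\R^Q,
\]
where the list is held fixed and $X$ is a new covariate vector.
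\end{defin}

\begin{assump}\label{assum}
$\E\exp|\phi_j(X)|\le2$ for every $j\le q$, and $\ell\le n$.
\end{assump}

\begin{rem}
After a common rescaling, the moment condition says that the features are uniformly sub-exponential. In both special cases it follows from the sub-Gaussian condition in Assumption 1(i) of \citet{guo}.

Regularity is the inequality used, for the features of $J^*$, in Step 3 of their proof of \eqref{eq:old}. They allow linear dependencies among features, whereas we ask that redundant features be deleted. Suppose that the second moment matrix of the listed features has eigenvalues at least $\lambda_0$, and that $\E V^4\le M_0(\E V^2)^2$ for each of their linear combinations $V$. H\"older's inequality then gives regularity with $\kappa=\sqrt{\lambda_0/M_0}$. The fourth moment condition is also imposed by \citet{tao}. It holds in both special cases for Gaussian covariates with any covariance.
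\end{rem}

\begin{thm}[Balance by rank]\label{thm:balance}
Suppose that Assumption~\ref{assum} holds and that \ARCR\ is run with any rule in step (2). Put $K=c_1\nu^2m^2/(n\ell)$ for a suitable absolute constant $c_1\in(0,1)$, and let
\[
W=\max_{k\le Q}\big(|\Lambda_{n,j_k}-z_{n,k}|-A_k\big)_+ .
\]
\begin{itemize}
\item[(a)] Whenever the list is $\kappa$-regular, $\p(W>x\mid\text{pilot})\le Ce^{-c\sqrt x}$ for all $x\ge0$.
\item[(b)] With probability at least $1-2n^{-2}$, all listed features satisfy
\[
|\Lambda_{n,j_k}|\le\begin{cases}B\sqrt k+W,&k\le K,\\ C\sqrt{n\ell+m\ell^2}+W,&k>K.\end{cases}
\]
\item[(c)] If all $q$ features are listed and form a $\kappa$-regular list, then for every $j$,
\[
\E\Lambda_{n,j}^2\le C\big\{\E\min(R_j,K)+(n\ell+m\ell^2)\,\p(R_j>K)\big\}.
\]
\end{itemize}
\end{thm}

The theorem uses neither the linear model nor a condition on the signal. The outcomes enter only through the ranks. We first apply it in the setting of \eqref{eq:old}.

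\begin{cor}[Selection or screening]\label{cor:select}
Under the conditions of Theorem~\ref{thm:balance}, fix $M\ge1$ and suppose $Ms_\phi\le K$. Let $1-\pi_n$ be the probability that the list is $\kappa$-regular and contains $I^*$ within its first $Ms_\phi$ positions. Then
\[
\E\|\Lambda_{n,J^*}\|_2^2\le C(Ms_\phi^2+s_\phi n^2\pi_n).
\]
Moreover, $\|\Lambda_{n,J^*}\|_2=O_p(s_\phi)$ whenever $\pi_n\to0$.
\end{cor}

For example, take $m=\lceil n/2\rceil$ and list the features of the covariates chosen by a thresholded Lasso. Under the restricted eigenvalue, noise and minimum signal conditions of \citet{guo}, with a large enough constant in the last, selection from the pilot fails with probability $O(n^{-2})$; see their Proposition 1 and \citet{bickel}. Regularity is then needed only for the features of $J^*$. For $s_\phi\le cn/\ell$ we obtain
\[
\E\|\Lambda_{n,J^*}\|_2^2=O(s_\phi^2).
\]
This improves \eqref{eq:old} by the factor $(n/s_\phi)^{1/(\gamma-1)}$. The next subsection shows that the order $s_\phi^2$ cannot be improved in general, and determines what replaces it for weaker signals.

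\subsection{Minimax Balance}

Let $X_i\sim\mathcal N(0,I_p)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, with $\sigma$ known. For $b>0$, let $\Theta(s,b)$ contain all $(\mu(0),\mu(1),\beta^*)$ with $|J^*|=s$ and $\min_{j\in J^*}|\beta_j^*|\ge b$. The risk of a design $\mathcal D$ and the minimax risk are
\[
\mathcal R(\mathcal D)=\sup_{\Theta(s,b)}\E\sum_{j\in J^*}D_j^2,\qquad
\mathcal R^*=\inf_{\mathcal D}\mathcal R(\mathcal D),\qquad\text{where }D_j=\sum_{i=1}^n\chi_ix_{ij}.
\]
They are governed by the quantities
\[
\zeta=\sqrt n\,b/\sigma,\qquad \Gamma=p\,\bar\Phi(\zeta+Z),\qquad Z\sim\mathcal N(0,1).
\]
One may read $\Gamma$ as the expected number of irrelevant covariates that outrank an influential one whose test statistic is $\zeta+Z$. Its mean is $\E\Gamma=p\,\bar\Phi(\zeta/\sqrt2)$.

We run \ARCR\ with $\phi(X)=(1,X^\top)^\top/2$, $\kappa=1/4$ and $m=\lceil n/\ell\rceil$. The ranking uses a debiased Lasso with sample splitting, as in \citet{javanmard} and \citet{ndaoud}. On the first $m$ patients, obtain $\tilde\beta$ by minimizing
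\[
\frac1{2m}\sum_{i\le m}\{Y_i-\mu(T_i)-X_i^\top\beta\}^2+\lambda\|\beta\|_1,\qquad\lambda=8\sigma\sqrt{\ell/m},
\]
over $(\mu(0),\mu(1),\beta)$. Put $\hat\beta_j=\tilde\beta_j\1\{|\tilde\beta_j|>\lambda\}$, and let $\hat\mu(a)$ be the mean of $Y_i-X_i^\top\hat\beta$ over those of these patients who are in arm $a$. On the other $N=n-2m$ pilot patients, compute
\[
S_j=\hat\beta_j+\frac1N\sum_{m<i\le n-m}x_{ij}\widehat U_i,\qquad \widehat U_i=Y_i-\hat\mu(T_i)-X_i^\top\hat\beta.
\]
List the constant first, followed by all covariates in decreasing order of $|S_j|$. Ties and empty arms may be handled arbitrarily. Neither $s$ nor $b$ is used.

\begin{prop}[Accuracy of the ranking]\label{prop:rank}
Suppose that $p\ge2s$, $s\ell^4\le n$ and $n\ge C$. Uniformly over $\Theta(s,b)$, the rank $R_j$ of each influential covariate satisfies
\[
\E\min(R_j,K)\le C\{s+\E\min(\Gamma,n)\},\qquad
\p(R_j>K)\le\p(\Gamma>cn/\ell^3)+Cn^{-2}.
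\]
\end{prop}

\begin{thm}[Minimax balance]\label{thm:minimax}
Under the conditions of Proposition~\ref{prop:rank}, put $\Psi=s^2+s\,\E\min(\Gamma,n)$. For every $b>0$,
\[
c\Psi\ \le\ \mathcal R^*\ \le\ \mathcal R(\ARCR)\ \le\ C\big\{\Psi+sn\ell\,\p(\Gamma>cn/\ell^3)\big\}.
\]
\end{thm}

By Markov's inequality,
\begin{equation}\label{eq:markov}
sn\ell\,\p(\Gamma>cn/\ell^3)\le C\ell^4s\,\E\min(\Gamma,n),
\end{equation}
so the bounds always agree within a factor $C\ell^4$. When $p\le cn/\ell^3$ the left side of \eqref{eq:markov} vanishes, and for all $b>0$,
\begin{equation}\label{eq:exact}
\mathcal R^*\asymp\mathcal R(\ARCR)\asymp s^2+sp\,\bar\Phi(\zeta/\sqrt2).
\end{equation}
The proof shows that the term $s^2$ is unavoidable even when $J^*$ is known. The second term is therefore the price of learning $J^*$. The next corollary includes the case $p>n$.

\begin{cor}[Sharp threshold]\label{cor:phase}
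Let $p=n^{\alpha+o(1)}$, $s=n^{\eta+o(1)}$ and $\zeta^2=\{2\vartheta+o(1)\}\log n$, with fixed $0\le\eta<\min(\alpha,1)$ and $\vartheta>0$. Define
\begin{align*}
\psi&=\begin{cases}\alpha-\vartheta/2,&\vartheta\ge4(\alpha-1),\\ 1-(\sqrt\vartheta-\sqrt{\alpha-1})_+^2,&\vartheta<4(\alpha-1),\end{cases}\\
\vartheta_*&=\begin{cases}2(\alpha-\eta),&\alpha+\eta\le2,\\ (\sqrt{\alpha-1}+\sqrt{1-\eta})^2,&\alpha+\eta>2.\end{cases}
\end{align*}
The following hold for both $\mathcal R=\mathcal R^*$ and $\mathcal R=\mathcal R(\ARCR)$.
\begin{itemize}
\item[(a)] $\mathcal R=n^{\eta+\max(\eta,\psi)+o(1)}$.
\item[(b)] If $\vartheta>\vartheta_*$, then $\mathcal R\asymp s^2$. If $\vartheta<\vartheta_*$, then $\mathcal R/s^2$ grows polynomially in $n$.
\item[(c)] If $\vartheta>4(\alpha-1)$, then $\mathcal R$ has the exact order in \eqref{eq:exact}.
\end{itemize}
\end{cor}

\begin{rem}
When $ps\le n^2$, the threshold is $nb^2/\sigma^2\sim4\log(p/s)$. The condition behind \eqref{eq:old} asks instead for $nb^2/\sigma^2\ge Cs\log(np)$.

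The threshold also differs from the known boundary $\vartheta=(\sqrt\alpha+\sqrt\eta)^2$ for exact support recovery; see \citet{genovese} for Gaussian designs with a random support and \citet{butucea} for the sequence model. Take $\alpha=3/2$. For $\eta=1/2$, balance of order $s^2$ begins at $\vartheta=2$, before exact recovery begins at $2+\sqrt3$. For $\eta=0$, it begins at $\vartheta=3$, after exact recovery begins at $3/2$. In the second case, rare ranking errors dominate the mean squared imbalance.
\end{rem}

\subsection{Treatment Effect Estimation}

We return to general covariates. Let $n_a$ be the size of arm $a$, and let $\hat\tau$ be the difference between the arm means over all $n$ patients, including the pilot.

\begin{thm}[Optimal precision]\label{thm:effect}
Consider Special case~\ref{case:mean} with a fixed scale factor and a fixed error distribution. Suppose that Assumption~\ref{assum} holds and that the full list is $\kappa$-regular. Run \ARCR\ with $m=\lceil n/\ell\rceil$. List the constant first and then all covariates by decreasing $|\tilde\beta_j|$, where $\tilde\beta$ is any pilot estimator with $\|\tilde\beta-\beta^*\|_2^2=O_p(s\ell/n)$. If $\|\beta^*\|_2=O(1)$ and $s^2\ell^3=o(n)$, then
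\[
\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,4\sigma^2).
\]
\end{thm}

The rate required of $\tilde\beta$ is the usual Lasso rate \citep{bickel}. Theorem 2 of \citet{guo} gives the same limit for bounded $s$ under their minimum signal condition. Here $s$ may diverge and the nonzero coefficients may be arbitrarily small. If precision is the only aim, the learned score of \citet{zhangma} applies to more general outcome models.

\section{Conclusion}\label{sec:conclusion}

A sequential design can keep the squared imbalance of each leading feature within a constant multiple of its rank. For independent Gaussian covariates, this way of using the outcomes is minimax optimal up to logarithms, and it yields the sharp signal threshold for balancing as well, in order, as if the influential covariates were known.

Several questions remain. A logarithmic gap persists when $\vartheta\le\min\{\vartheta_*,4(\alpha-1)\}$. Theorem~\ref{thm:balance} allows correlated and non-Gaussian covariates, but our lower bound does not. The procedure needs the final sample size and a lower bound on the regularity constant. Finally, $B_0$ was chosen to keep the proof short and is far too large for trials of ordinary size. We report no simulations, and practical tuning of the allowances needs separate study.

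\appendix
\section{Proof of the Main Results}

\subsection{Proof of Theorem~\ref{thm:balance}: balance by rank}

The proof follows the logarithm of the imbalance measure. When its weights are concentrated on few features, the biased coin reduces it quickly. When they are spread out, lowering $h$ reduces it instead. Lemmas~\ref{lem:coin} and~\ref{lem:cool} quantify the two effects.

Set $\delta_0=e^{-10}/64$, $B_0=3/\delta_0$ and $\delta=\delta_0\nu^2$. Condition on a pilot with a $\kappa$-regular list. For $t=m,\dots,0$ put $y_t=(\Lambda_{n-t,j_k}-z_{n-t,k})_{k\le Q}$, so that $t$ counts the patients still to come. Then $y_m=0$ and
\[
y_{t-1}=y_t+\chi\varphi+v,\qquad\|v\|_2\le\nu/4\le1/4,
\]
where $\chi$ and $\varphi\in\R^Q$ are the sign and the listed features of patient $n-t+1$. Write $\E_t$ for expectation given the first $n-t$ patients and their assignments. Define
\[
h_t=2\sqrt t,\qquad\Omega_t(y)=\sum_{k\le Q}\sum_{\pm}e^{(\pm y_k-A_k)/h_t},\qquad F_t=h_t\log\Omega_t .
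\]
Step (4) favors the sign that gives the smaller value of $\Delta_t=F_t(y_{t-1})-F_t(y_t)$. For a given $t\in\{1,\dots,m\}$, let
\[
r_{k,\pm}=\frac{e^{(\pm y_{t,k}-A_k)/h_t}}{\Omega_t(y_t)},\qquad g_k=r_{k,+}-r_{k,-},\qquad d_t=(2\rho-1)\E_t|g^\top\varphi| .
\]
Thus $r$ is a probability vector of length $2Q$, and regularity gives $d_t\ge\nu\|g\|_2$. Since $q\ge2$ and $B\ge40$, for $1\le t\le m$ we have
\begin{equation}\label{eq:weights}
\sum_ke^{-A_k/h_t}\le\int_0^\infty e^{-B\sqrt u/h_t}\,du+q^{1-B/2}\le\frac{9t}{B^2}=\delta_0^2\nu^2t.
\end{equation}

\begin{lemma}\label{lem:coin}
We have $\E_t\Delta_t\le-\frac34d_t+\frac32t^{-1/2}$, $\E_t|\Delta_t|\le C(d_t+t^{-1/2})$ and $\E_te^{|\Delta_t|}\le3$.
\end{lemma}

\begin{proof}
Put $\bar\varphi_k=|\varphi_k|+1/4$, so that $\E_te^{\bar\varphi_k}\le2e^{1/4}<3$. For either value of $\chi$,
\[
\Delta_t=h_t\log\sum_{k,\pm}r_{k,\pm}e^{\pm(\chi\varphi_k+v_k)/h_t}.
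\]
Since $h_t\ge1$, Jensen's inequality bounds both $\Delta_t$ and $-\Delta_t$ by $\log\sum r_{k,\pm}e^{\bar\varphi_k}$. This proves the third claim.

Next use Jensen's inequality from below, and $\log x\le x-1$ and $e^x\le1+x+x^2e^{|x|}/2$ from above. As $h_t\ge2$, we get
\[
0\le\Delta_t-\chi g^\top\varphi-g^\top v\le E_t^\circ:=\frac1{2h_t}\sum_{k,\pm}r_{k,\pm}\bar\varphi_k^2e^{\bar\varphi_k/2}.
\]
The inequality $x^2e^{x/2}\le16e^{-2}e^x$ for $x\ge0$ gives $\E_tE_t^\circ\le3/h_t$. Also $|g^\top v|\le\nu\|g\|_2/4\le d_t/4$. The second claim follows.

Given $\varphi$, the smaller of the two possible values of $\Delta_t$ is at most $-|g^\top\varphi|+d_t/4+E_t^\circ$. The larger is at most $|g^\top\varphi|+d_t/4+E_t^\circ$. Averaging with weights $\rho$ and $1-\rho$, and then over $\varphi$, proves the first claim.
\end{proof}

Define the normalized potentials
\[
V_t=F_{t+1}(y_t)-h_{t+1}\log\{\delta(t+1)\},\qquad V_t'=F_t(y_t)-h_t\log(\delta t).
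\]
They satisfy $V_{t-1}=V_t'+\Delta_t$ for $1\le t\le m$.

\begin{lemma}\label{lem:cool}
If $V_t'\ge-h_t$, then $V_t'-V_t\le d_t/4-4t^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\mathrm{Ent}(r)=-\sum r_{k,\pm}\log r_{k,\pm}$. Jensen's inequality gives $\mathrm{Ent}(r)\ge-\log\|r\|_2^2$ and
\[
F_{t+1}(y_t)\ge\sum_{k,\pm}r_{k,\pm}(\pm y_{t,k}-A_k)+h_{t+1}\mathrm{Ent}(r)=F_t(y_t)+(h_{t+1}-h_t)\mathrm{Ent}(r).
\]
Since $h_{t+1}\log(1+1/t)\le3t^{-1/2}$, it follows that
\[
V_t'-V_t\le(h_{t+1}-h_t)\log(\delta t\|r\|_2^2)+3t^{-1/2}.
\]
Here $0.8\,t^{-1/2}\le h_{t+1}-h_t\le t^{-1/2}$, and
\[
\log(\delta t\|r\|_2^2)=2\log(\nu\sqrt t\|r\|_2/8)-10\le\nu\sqrt t\|r\|_2/4-10 .
\]
Therefore
\begin{equation}\label{eq:cool}
V_t'-V_t\le\nu\|r\|_2/4-5t^{-1/2}.
\end{equation}
The smaller of $r_{k,+}$ and $r_{k,-}$ is at most $e^{-A_k/h_t}/\Omega_t(y_t)$, and the larger exceeds it by $|g_k|$. The hypothesis says that $\Omega_t(y_t)\ge\delta t/e$. Hence, by \eqref{eq:weights},
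\[
\|r\|_2\le\|g\|_2+\frac{e\sqrt2\,\delta_0\nu\sqrt t}{\delta t}\le\|g\|_2+\frac4{\nu\sqrt t}.
\]
Substitute this in \eqref{eq:cool} and use $\nu\|g\|_2\le d_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
\textbf{Step 1: an exponential moment.} Put
\[
\xi_t=(\Delta_t+d_t/4-4t^{-1/2})\,\1\{V_t'\ge-h_t\},\qquad\bar d_t=d_t+t^{-1/2}.
\]
On the event $\{V_t'\ge-h_t\}$, Lemma~\ref{lem:cool} gives $V_{t-1}\le V_t+\xi_t$, and Lemma~\ref{lem:coin} gives $\E_t\xi_t\le-\bar d_t/2$. By Cauchy--Schwarz and Lemma~\ref{lem:coin},
\[
\E_t\big(\Delta_t^2e^{|\Delta_t|/4}\big)\le(\E_t|\Delta_t|)^{1/2}\big\{\E_t(|\Delta_t|^3e^{|\Delta_t|/2})\big\}^{1/2}\le C\bar d_t^{\,1/2}\le Ct^{1/4}\bar d_t .
\]
On the same event, for $0<\theta\le1/4$, we thus have $\log\E_te^{\theta\xi_t}\le-\theta\bar d_t/2+C\theta^2t^{1/4}\bar d_t$. Off that event $\xi_t=0$. For a small enough $c\le1/4$, therefore,
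\begin{equation}\label{eq:mgf}
\E_te^{\theta\xi_t}\le1\qquad\text{for all }0<\theta\le\theta_t:=ct^{-1/4}.
\end{equation}

\textbf{Step 2: the last low value.} By $y_m=0$ and \eqref{eq:weights}, $V_m'\le h_m\log(2\delta_0)<-h_m$. Considering the smallest $t\ge1$ with $V_t'<-h_t$ shows that
\[
V_0\le\max_{1\le t\le m}\Big(-2\sqrt t+\Delta_t+\sum_{l=1}^{t-1}\xi_l\Big).
\]
For each fixed $t$ we have $\theta_t\le\theta_l$ when $l<t$. Successive conditioning, \eqref{eq:mgf} and Lemma~\ref{lem:coin} give $\E_m\exp\{\theta_t(\Delta_t+\sum_{l<t}\xi_l)\}\le3$. By Markov's inequality and a union bound,
\[
\p(V_0>x\mid\text{pilot})\le3\sum_{t\ge1}e^{-c(xt^{-1/4}+2t^{1/4})}\le3e^{-2c\sqrt x}\sum_{t\ge1}e^{-ct^{1/4}}.
\]
Since $\delta<1$, we have $V_0\ge F_1(y_0)\ge\max_k(|y_{0,k}|-A_k)$. This proves (a).

\textbf{Step 3: the pilot.} We now remove the conditioning. Each $\Lambda_{N_0,j}$ is a sum of at most $n$ independent centered sub-exponential variables, so $\E\Lambda_{N_0,j}^4\le Cn^2$. By Bernstein's inequality and $\ell\le n$, there is an absolute $C_1\ge1$ such that
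\[
\mathcal E=\Big\{\max_{j\le q}\Lambda_{N_0,j}^2\le C_1n\ell\Big\}
\]
has probability at least $1-2n^{-2}$. Take $c_1=1/(16C_1)$. On $\mathcal E$, every rank $k\le\min(K,Q)$ satisfies $k\le\widehat K$, so $z_{n,k}=0$. We always have $|z_{n,k}|\le|\Lambda_{N_0,j_k}|$ and $A_k\le B\sqrt m\,\ell$. This proves (b). It also shows that every listed feature satisfies
\begin{equation}\label{eq:pathwise}
\Lambda_{n,j}^2\le C\big[R_j\1\{R_j\le K\}+(n\ell+m\ell^2)\1\{R_j>K\}+W^2+\Lambda_{N_0,j}^2\1_{\mathcal E^c}\big].
\end{equation}
In the setting of (c), the last two terms have bounded expectation, by (a) and Cauchy--Schwarz. The sum of the first two terms is bounded below by a positive constant, so it absorbs them. This proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Let $\mathcal G$ be the event of probability $1-\pi_n$ in the statement. It depends only on the pilot. For $j\in I^*$, \eqref{eq:pathwise} and part (a) give $\E(\Lambda_{n,j}^2\1_{\mathcal G})\le CMs_\phi$. On the complement, use $|\Lambda_{n,j}|\le|\Lambda_{N_0,j}|+\sum_{i>N_0}|\phi_j(X_i)|$, where the sum is independent of the pilot. This gives
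\[
\E(\Lambda_{n,j}^2\1_{\mathcal G^c})\le C(n\sqrt{\pi_n}+n^2\pi_n)\le C(1+n^2\pi_n).
\]
Summing over $I^*$ proves the first claim. The second follows from parts (a) and (b) on $\mathcal G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}: accuracy of the ranking}

We use the following form of Theorems 7.13(a) and 7.16 in \citet{wainwright}.

\begin{lemma}\label{lem:lasso}
Let $y=G\beta^*+\varepsilon$, where $G$ is an $m'\times p$ standard Gaussian matrix, $\beta^*$ has $s$ nonzero entries and $m'\ge Cs\log p$. With probability at least $1-Ce^{-cm'}$, for every $\lambda'\ge2\|G^\top\varepsilon\|_\infty$, every minimizer of $\frac12\|y-G\beta\|_2^2+\lambda'\|\beta\|_1$ lies within Euclidean distance $C\sqrt s\,\lambda'/m'$ of $\beta^*$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Rescale the outcomes so that $\sigma=1$. Call an event likely if it fails with probability at most $Cn^{-2}$.

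\textbf{Step 1: the preliminary fit.} It is likely that each arm receives at least $m/4$ of the first $m$ patients. Given their assignments, projecting out the two arm indicators leaves the model of Lemma~\ref{lem:lasso} with $m'=m-2$, standard Gaussian errors and $\lambda'=m\lambda$. It is likely that $\|\varepsilon\|_2^2\le2m$ and $\|G^\top\varepsilon\|_\infty\le\sqrt{6\ell}\,\|\varepsilon\|_2$, in which case $\lambda'\ge2\|G^\top\varepsilon\|_\infty$. Hence it is likely that $\|\tilde\beta-\beta^*\|_2\le C\sqrt s\lambda$.

Thresholding at $\lambda$ then leaves at most $Cs$ false positives and adds at most $\sqrt s\lambda$ to the error. Moreover $\sqrt s\lambda\le8/\ell$, because $s\ell^4\le n$. The arm means of the covariates and errors are independent of the projected data. Given those data and the assignments, $\hat\mu(a)-\mu(a)$ is therefore centered normal with variance at most $4(1+\|\hat\beta-\beta^*\|_2^2)/m$. Thus it is likely that
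\begin{equation}\label{eq:prelim}
|J(\hat\beta)|\le Cs,\qquad\|\hat\beta-\beta^*\|_2+\max_a|\hat\mu(a)-\mu(a)|\le C/\ell.
\end{equation}
Condition on the first $m$ patients, and assume \eqref{eq:prelim}.

\textbf{Step 2: an influential score.} Fix $j\in J^*$ with $\beta_j^*>0$; the other sign is symmetric. Let $\bx_j\in\R^N$ be its column in the second part of the pilot. Write $\widehat U=U'+(\beta_j^*-\hat\beta_j)\bx_j$, where $U'$ is independent of $\bx_j$. Then $Z=\bx_j^\top U'/\|U'\|_2$ is standard normal, and
\[
NS_j=N\beta_j^*+(\beta_j^*-\hat\beta_j)(\|\bx_j\|_2^2-N)+\|U'\|_2Z .
\]
Each of $\widehat U$ and $U'$ is the sum of a vector with entries $O(1/\ell)$ and a vector of i.i.d.\ centered normal entries of variance $1+O(\ell^{-2})$. Since $\sqrt{\ell/N}\le C/\ell$, it is likely that both norms equal $\sqrt N\{1+O(1/\ell)\}$. It is also likely that $|\|\bx_j\|_2^2-N|\le C\sqrt{N\ell}$ and $|Z|\le2\sqrt\ell$. On these events, as $N/n=1-O(1/\ell)$,
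\[
t_j:=N|S_j|/\|\widehat U\|_2\ge(1-C/\ell)\zeta+Z-C/\sqrt\ell .
\]
If $\zeta\le6\sqrt\ell$, then $t_j\ge\zeta+Z-C/\sqrt\ell$. The bound $|(\log\bar\Phi)'(x)|\le1+x_+$ gives $\bar\Phi(t_j)\le C\bar\Phi(\zeta+Z)$. If $\zeta>6\sqrt\ell$, then $t_j\ge3\sqrt\ell$ and $p\bar\Phi(t_j)\le1$. In both cases $2p\bar\Phi(t_j)\le C(1+\Gamma)$.

\textbf{Step 3: its competitors.} Columns $l$ with $\beta_l^*=\hat\beta_l=0$ do not enter $\widehat U$, $S_j$ or the events in Step 2. Given all the other pilot data, their statistics $NS_l/\|\widehat U\|_2$ are independent standard normal variables. There are at most $Cs$ other features. Hence $R_j\le Cs+H$, where $H$ is conditionally binomial, with mean at most $C(1+\Gamma)$ on a likely event. Jensen's inequality and $K\le n$ give the first claim.

For the second, note that $K\asymp n/\ell^3\ge\max(s\ell,n^{1/4})$. If $n$ is large and $\Gamma\le cn/\ell^3$ with $c$ small, then $Cs\le K/2$ and the conditional mean of $H$ is at most $K/4$. Chernoff's inequality bounds the conditional probability of $R_j>K$ by $e^{-cK}\le Cn^{-2}$.
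\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}: minimax balance}

For the lower bound, we show that fewer than $k$ covariates can have a good chance of ending with imbalance below $c\sqrt k$. A successful design thus yields a short list that contains the influential covariates, and the Neyman--Pearson lemma limits the accuracy of such a list. The first ingredient is the standard union bound over sign vectors from discrepancy theory; compare \citet{bansal}.

\begin{lemma}\label{lem:anti}
Let $G_1,\dots,G_k$ be independent $\mathcal N(0,I_k)$ vectors. Let $\Pi$ be an orthogonal projection with $\|\Pi\chi\|_2\ge L>0$ for all $\chi\in\{\pm1\}^k$, and let $f_1,\dots,f_k$ be real functions on $\{\pm1\}^k$. With $c_0=2^{-16}$, every random sign vector $\chi$, however it depends on the $G_j$, satisfies
\[
\sum_{j=1}^k\p\big(|f_j(\chi)+\chi^\top\Pi G_j|\le c_0L\big)<k/2 .
\]
\end{lemma}

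\begin{proof}
For a fixed $\chi$, the $k$ events are independent and each has probability at most $c_0$. The probability that at least $k/4$ of them occur for some $\chi$ is at most $2^k2^kc_0^{k/4}=4^{-k}$. The expected number that occur at the random $\chi$ is thus less than $k/4+k4^{-k}\le k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The features $(1,X^\top)^\top/2$ satisfy Assumption~\ref{assum}. They are $1/4$-regular because $\E|u_0+u^\top X|\ge\max(|u_0|,\sqrt{2/\pi}\,\|u\|_2)$. The upper bound now follows from Theorem~\ref{thm:balance}(c), Proposition~\ref{prop:rank} and $m\ell^2\le2n\ell$.

For the lower bound, fix a design, take $\mu(0)=\mu(1)=0$, and rescale so that $\sigma=1$. The pairs $(X_i,Y_i)$ are then i.i.d.\ and unaffected by the assignments.

\textbf{Step 1: the term $s^2$.} Fix any admissible $\beta^*$, and condition on the seed and the first $n-s$ patients. Apply Lemma~\ref{lem:anti} to the last $s$ entries of the columns in $J^*$, with $k=s$, $\Pi=I_s$ and $L=\sqrt s$. This gives
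\begin{equation}\label{eq:oracle}
\E\sum_{j\in J^*}D_j^2\ge c_0^2s^2/2.
\end{equation}
If $\zeta^2>\sqrt n/2$, then $\E\Gamma\le pe^{-\zeta^2/4}\le\exp(n^{1/4}-\sqrt n/8)\le C$, and \eqref{eq:oracle} suffices. Assume from now on that $\zeta^2\le\sqrt n/2$.

\textbf{Step 2: from a design to a list.} Fix an integer $2\le k\le n$ and a set $J_0$ of $s-1$ covariates. Let $\p_0$ be the law under which $\beta^*$ equals $b$ on $J_0$ and zero elsewhere. For $j\notin J_0$, define $\p_j$ in the same way with $J_0\cup\{j\}$. Let $\bx_j\in\R^n$ now denote a full column, and put $U=Y-b\sum_{l\in J_0}\bx_l$. A superscript $\circ$ denotes the last $k$ entries of a vector. Let $\Pi$ project $\R^k$ onto the orthogonal complement of $U^\circ$.

Let $\mathcal H$ be generated by the seed, $U$, the columns in $J_0$, all covariates of the first $n-k$ patients, and the vectors $(I_k-\Pi)\bx_j^\circ$ for $j\notin J_0$. The first $n-k$ assignments are $\mathcal H$-measurable. Hence, for $j\notin J_0$,
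\[
D_j=f_j(\chi^\circ)+(\chi^\circ)^\top\Pi\bx_j^\circ
\]
with $\mathcal H$-measurable functions $f_j$. Under $\p_0$, given $\mathcal H$, the vectors $\Pi\bx_j^\circ$ are independent $\mathcal N(0,\Pi)$.

We have $\min_{\chi\in\{\pm1\}^k}\|\Pi\chi\|_2^2=k-\|U^\circ\|_1^2/\|U^\circ\|_2^2$. Under $\p_0$ this is almost surely positive for each $k\ge2$, and its ratio to $k$ tends to $1-2/\pi$ in probability as $k\to\infty$. So there is an absolute $c_2>0$ such that
\[
\mathcal A=\Big\{\min_\chi\|\Pi\chi\|_2^2\ge c_2k\Big\}
\]
has $\p_0$-probability at least $1/2$ for all $k\ge2$. Put $c_3=c_0^2c_2$ and
\[
\mathcal S=\big\{j\notin J_0:\ \p_0(D_j^2\le c_3k\mid\mathcal H)\ge1/2\big\}.
\]
On $\mathcal A$ we have $|\mathcal S|<k$. Otherwise, any $k$ members of $\mathcal S$ would contradict Lemma~\ref{lem:anti}, applied conditionally on $\mathcal H$.

\textbf{Step 3: an unlisted covariate is poorly balanced.} Under $\p_j$, given $U$, the column $\bx_j$ is normal with mean $bU/(1+b^2)$ and covariance $I_n/(1+b^2)$. Given $\mathcal H$, the only change from $\p_0$ is therefore that $\Pi\bx_j^\circ$ has covariance $\Pi/(1+b^2)$. The conditional Kullback--Leibler divergence is
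\[
\frac{k-1}2\Big\{\log(1+b^2)-\frac{b^2}{1+b^2}\Big\}\le\frac{nb^4}2=\frac{\zeta^4}{2n}\le\frac18 .
\]
By Pinsker's inequality the conditional total variation distance is at most $1/4$. Consequently
\begin{equation}\label{eq:unlisted}
\p_j(D_j^2>c_3k)\ge\tfrac14\,\p_j(j\notin\mathcal S).
\end{equation}

\textbf{Step 4: the accuracy of the list.} The likelihood ratio is
\[
\frac{d\p_j}{d\p_0}=\exp(\zeta_jZ_j-\zeta_j^2/2),\qquad\zeta_j=b\|\bx_j\|_2,\qquad Z_j=\frac{\bx_j^\top U}{\|\bx_j\|_2}.
\]
Under $\p_0$, $Z_j$ is standard normal and independent of $\zeta_j$. The law of $(\zeta_j,Z_j)$ given $U$ depends only on $\|U\|_2$, while $\mathcal A$ depends only on the direction of $U$. So $\1_{\mathcal A}$, $\zeta_j$ and $Z_j$ are independent under $\p_0$. It follows that $(\1_{\mathcal A},\zeta_j)$ has the same law under $\p_0$ and $\p_j$. Given this pair, the likelihood ratio is that of a normal shift of size $\zeta_j$.

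The event $\mathcal A_j=\mathcal A\cap\{\zeta_j\le\zeta\}$ has probability at least $1/4$, because a chi-squared median is below its mean. On $\mathcal A_j$, the Neyman--Pearson lemma shows that a test of conditional level $x$ has conditional type II error at least
\[
f(x):=\Phi\{\bar\Phi^{-1}(x)-\zeta\}=\p(\Gamma>px).
\]
Extended by zero for $x\ge1$, this function is convex and nonincreasing. Applying the bound to the test $\1\{j\in\mathcal S\}$ and using Jensen's inequality gives
\[
\p_j(j\notin\mathcal S)\ge\p_0(\mathcal A_j)\,f\big\{\p_0(j\in\mathcal S\mid\mathcal A_j)\big\}\ge\tfrac14f\big\{4\p_0(\mathcal A,\ j\in\mathcal S)\big\}.
\]
By Step 2, the average of $\p_0(\mathcal A,\ j\in\mathcal S)$ over $j\notin J_0$ is at most $k/(p-s+1)\le2k/p$. A second use of Jensen's inequality, with \eqref{eq:unlisted}, yields
\[
\frac1{p-s+1}\sum_{j\notin J_0}\p_j(D_j^2>c_3k)\ge\frac1{16}\,\p(\Gamma>8k).
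\]

\textbf{Step 5: summing over $k$.} We have $\E_jD_j^2\ge c_3\sum_{k=2}^n\p_j(D_j^2>c_3k)$, where $\E_j$ is expectation under $\p_j$. Also $\sum_{k=2}^n\p(\Gamma>8k)\ge\E\min(\Gamma/8,n)-2$. If $J_0$ is uniform and $j$ is uniform outside it, then $J_0\cup\{j\}$ is a uniform set of size $s$, and $j$ is uniform within it. Averaging over $J_0$ gives
\[
\mathcal R(\mathcal D)\ge\frac{c_3s}{16}\big\{\E\min(\Gamma/8,n)-2\big\}.
\]
Adding a large enough multiple of \eqref{eq:oracle} proves $\mathcal R(\mathcal D)\ge c\Psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The conditions of Theorem~\ref{thm:minimax} hold for large $n$, and $\ell\asymp\log n$. Write $\zeta+Z=x\sqrt{2\log n}$. Uniformly for $x$ in compact sets, $\Gamma=n^{\alpha-x_+^2+o(1)}$ and $x$ has density $n^{-(x-\sqrt\vartheta)^2+o(1)}$. Large values of $|x|$ contribute negligibly because $\Gamma\le p$. Laplace's method gives
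\[
\frac{\log\E\min(\Gamma,n)}{\log n}\longrightarrow\max_x\big\{\min(\alpha-x_+^2,1)-(x-\sqrt\vartheta)^2\big\}.
\]
Without truncation at $1$, the function is strictly concave, with maximum $\alpha-\vartheta/2$ at $x=\sqrt\vartheta/2$. Truncation does not affect this point if $\vartheta\ge4(\alpha-1)$. Otherwise the maximizer is $\min(\sqrt\vartheta,\sqrt{\alpha-1})$. In both cases the limit is $\psi$.

Part (a) now follows from Theorem~\ref{thm:minimax} and \eqref{eq:markov}. Direct calculation shows that $\psi<\eta$ for $\vartheta>\vartheta_*$ and $\psi>\eta$ for $\vartheta<\vartheta_*$. In the first case $\ell^4\E\min(\Gamma,n)=o(s)$, and (b) follows.

If $\vartheta>4(\alpha-1)$, the event $\Gamma>cn/\ell^3$ eventually excludes a fixed neighborhood of $x=\sqrt\vartheta/2$. Hence $\E(\Gamma\1\{\Gamma>cn/\ell^3\})\le n^{-\epsilon}\E\Gamma$ for some $\epsilon>0$ and all large $n$. This implies $\E\min(\Gamma,n)\sim\E\Gamma$ and $n\ell\,\p(\Gamma>cn/\ell^3)=o(\E\Gamma)$, which proves (c).
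\end{proof}

\subsection{Proof of Theorem~\ref{thm:effect}: optimal precision}

\begin{proof}
Keep the notation $D_j=\sum_i\chi_ix_{ij}$. Since $K\asymp n/\ell^3$, we have $2s+1\le K$ for large $n$. By Theorem~\ref{thm:balance}(a) and (b), $n_1-n_0=O_p(1)$ and $\max_j|D_j|=O_p(\sqrt{n\ell})$. The maximum over the first $2s$ covariates in the list is $O_p(\sqrt s)$.

Let $J_1$ contain the influential covariates outside these first $2s$. If $J_1$ is nonempty, at least $s$ covariates with zero coefficient precede all its members. Therefore $\|\tilde\beta_{J_1}\|_2\le\|\tilde\beta-\beta^*\|_2$, and
\[
\|\beta_{J_1}^*\|_1\le2\sqrt s\,\|\tilde\beta-\beta^*\|_2=O_p(s\sqrt{\ell/n}).
\]
Since $\|\beta^*\|_1=O(\sqrt s)$, we conclude that $\sum_j\beta_j^*D_j=O_p(s+s\ell)=o_p(\sqrt n)$.

Let $\bar U$ be the sample mean of $X_i^\top\beta^*+\varepsilon_i$, so that $\bar U=O_p(\sqrt s)$. Direct algebra gives
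\[
\hat\tau-\tau=\frac n{2n_1n_0}\Big\{\sum_{i=1}^n\chi_i\varepsilon_i+\sum_j\beta_j^*D_j-(n_1-n_0)\bar U\Big\}.
\]
Each $\varepsilon_i$ is independent of $T_i$ and of the earlier data. The terms $\chi_i\varepsilon_i$ are thus martingale differences with conditional variance $\sigma^2$. They satisfy the Lindeberg condition because the error law is fixed. The martingale central limit theorem and $n_1/n\to1/2$ complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bansal and Spencer(2020)]{bansal}
Bansal, N. and Spencer, J. H. (2020). On-line balancing of random inputs. \emph{Random Structures \& Algorithms}, 57:879--891.

\bibitem[Beck and Spencer(1984)]{beck}
Beck, J. and Spencer, J. (1984). Integral approximation sequences. \emph{Mathematical Programming}, 30:88--98.

\bibitem[Bickel et~al.(2009)]{bickel}
Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{The Annals of Statistics}, 37:1705--1732.

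\bibitem[Butucea et~al.(2018)]{butucea}
Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{The Annals of Statistics}, 46:1837--1875.

\bibitem[Efron(1971)]{efron}
Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58:403--417.

\bibitem[Fang and Ma(2026)]{fang}
Fang, H. and Ma, W. (2026). A general (non-Markovian) framework for covariate adaptive randomization: achieving balance while eliminating the shift. arXiv:2602.22648.

\bibitem[Fiedler et~al.(2026)]{fiedler}
Fiedler, C., Jackson, J., Lacker, D., and Niles-Weed, J. (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

\bibitem[Genovese et~al.(2012)]{genovese}
Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. \emph{Journal of Machine Learning Research}, 13:2107--2143.

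\bibitem[Guo et~al.(2024)]{guo}
Guo, Z., Liu, Y., and Xia, L. (2024). Covariate selection for optimizing balance with an innovative adaptive randomization approach. arXiv:2406.08968.

\bibitem[Hu and Hu(2012)]{huhu}
Hu, Y. and Hu, F. (2012). Asymptotic properties of covariate-adaptive randomization. \emph{The Annals of Statistics}, 40:1794--1815.

\bibitem[Husar and Volfovsky(2026)]{husar}
Husar, K. and Volfovsky, A. (2026). DARTS: targeting prognostic covariates in budget-constrained sequential experiments. arXiv:2605.06608.

\bibitem[Javanmard and Montanari(2018)]{javanmard}
Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{The Annals of Statistics}, 46:2593--2622.

\bibitem[Kapelner and Krieger(2023)]{kapelner}
Kapelner, A. and Krieger, A. (2023). A matching procedure for sequential experiments that iteratively learns which covariates improve power. \emph{Biometrics}, 79:216--229.

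\bibitem[Ma et~al.(2024)]{ma}
Ma, W., Li, P., Zhang, L.-X., and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. \emph{Journal of the American Statistical Association}, 119:151--162.

\bibitem[Morgan and Rubin(2015)]{morgan}
Morgan, K. L. and Rubin, D. B. (2015). Rerandomization to balance tiers of covariates. \emph{Journal of the American Statistical Association}, 110:1412--1421.

\bibitem[Ndaoud and Tsybakov(2020)]{ndaoud}
Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Transactions on Information Theory}, 66:2517--2532.

\bibitem[Pocock and Simon(1975)]{pocock}
Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31:103--115.

\bibitem[Spencer(1977)]{spencer}
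Spencer, J. (1977). Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23:68--74.

\bibitem[Tao and Zhang(2026)]{tao}
Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

\bibitem[Wainwright(2019)]{wainwright}
Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

\bibitem[Wengiel(2026)]{wengiel}
Wengiel, N. (2026). Online discrepancy for sub-exponential product distributions via regularization. arXiv:2608.10040.

\bibitem[Zhang et~al.(2022)]{zhanghu}
Zhang, H., Hu, F., and Yin, J. (2022). Covariate-adaptive randomization with variable selection in clinical trials. \emph{Stat}, 11:e461.

\bibitem[Zhang et~al.(2026)]{zhangma}
Zhang, S., Ma, W., and Xin, J. (2026). Two-stage randomization with a learned balancing score: efficiency and robust inference. arXiv:2611.36996.

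\end{thebibliography}
\end{document}
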